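\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\Reals}{\mathbb R}
\newcommand{\Complex}{\mathbb C}
\newcommand{\Ex}{\mathbf E}
\newcommand{\Tr}{\mathsf T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\sX}{\mathsf X}
\newcommand{\sR}{\mathsf R}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\id}{\mathrm{id}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Analytic Neural ODEs Are Single-Layer Nets\\ on Every Time Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that an analytic control-affine neural ODE is a single-layer net on every time horizon, including horizons on which its Chen--Fliess series diverges, and we determine how wide this net must be. With a fixed number $m\ge2$ of controls, the worst-case number of features needed for uniform accuracy $\eps$, over all state dimensions, is $m^{(1+o(1))\log(1/\eps)/\log\log(1/\eps)}$ on any fixed horizon. At fixed accuracy it grows with the horizon $T$ as $\exp\exp\Theta(\sqrt T)$. The upper bounds are attained by a time-invariant bilinear system whose matrices do not depend on the ODE. This gives a sharp, dimension-free form of the Fliess--Sussmann approximation theorem. Under finite smoothness, no polynomial bound on the width is possible. As an application, analytic neural ODEs can be learned in nearly linear time with nearly parametric excess risk on every horizon. In contrast, minimizing the empirical risk over controls takes time $\exp\exp\Theta(\sqrt{\log(1/\eps)})$ under the exponential time hypothesis, already for bilinear systems.
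\end{abstract}

\section{Introduction}

A neural ODE \citep{chen2018} is a deep net whose layers have been replaced by the flow of a control system. The input is the initial condition, the trainable parameters form the control signal, and the prediction is read off at a terminal time $T$. The generalization of such models has been studied through covering numbers of the parameters \citep{marion2023}, through their relation to residual nets \citep{huang2026}, and through the metric entropy of compositions \citep{sonoda2025}. \citet{hanson2024} take a more structural route. They observe that the Chen--Fliess series \citep{chen1957,fliess1981} writes the output as a linear combination of fixed features of the input, with the signature of the control as coefficients. An infinitely deep net thereby becomes an infinitely wide single-layer net, and a bound on its Rademacher complexity follows in a few lines.

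This picture is available only while the series converges, which for nonlinear systems generally means a short horizon. The kernel description of recurrent nets by \citet{fermanian2021} has a similar restriction. Hanson and Raginsky single it out as a barrier, and note that cutting the horizon into slices appears to give up the single-layer structure. This leaves a basic question. Is a neural ODE on a long horizon still a single-layer net, and if so, how wide is it? For a fixed state dimension $n$ one can always expand in polynomials of the input, so the question concerns bounds that are uniform in $n$.

Control theory has an older version of this question. \citet{fliess1976} and \citet{sussmann1976} proved that bilinear systems approximate continuous input-output maps uniformly on compact sets of controls. Their Stone--Weierstrass arguments give no bound on the dimension. Carleman linearization is constructive \citep{krener1975}, but it uses all monomials in $n$ variables up to a given degree, and its standard error bounds require a short horizon \citep{forets2017} or dissipation that dominates the nonlinearity \citep{liu2021}. Bilinear models are now common in Koopman-based control \citep{sattar2026}. \citet{katayama2026} show that an exact bilinear embedding forces the vector fields to generate a finite-dimensional Lie algebra, and leave a quantitative theory of approximate models to future work.

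We answer both questions for analytic systems with a fixed number $m$ of controls. On every horizon, a bilinear system of dimension
\[
W=m^{(1+o(1))\log(1/\eps)/\log\log(1/\eps)}=\eps^{-o(1)}
\]
reproduces the output to accuracy $\eps$ for all controls and initial conditions. The bound does not involve $n$, and the controls need only be bounded and measurable. No single-layer net can improve the constant in the exponent. The depth of the model appears in a different regime: at fixed accuracy the optimal width is $\exp\exp\Theta(\sqrt T)$. To our knowledge, a dimension-free subpolynomial bound is new even on short horizons, where the geometric convergence of the Chen--Fliess series gives a width polynomial in $1/\eps$.

The proof combines two suggestions of \citet{hanson2024}, slicing the horizon and expanding around nominal controls. We show that the output is a holomorphic function of the signatures of the slices, and then approximate this function by one polynomial. In doing so we localize finitely many large variables and Taylor-expand in the rest, following the work of \citet{cohen2016} on Kolmogorov widths under holomorphic maps. Their theorem, combined with our Lemma~\ref{lem:slices}, would already give superpolynomial decay of widths. The sharp rates and the realization by a dynamical system need the further arguments below. Our application to learning follows the strategy of embedding a neural net in a linear class, as in \citet{zhang2016}.

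Section~\ref{sec:series} fixes the model and recalls the facts about signatures that we need. Section~\ref{sec:main} states the main theorems and proves the upper bound, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:learning} treats learning and training. Examples and open questions are in Sections~\ref{sec:examples} and~\ref{sec:conclusion}.

\section{Chen--Fliess series}\label{sec:series}

\subsection{Analytic control-affine systems}

Let $m\ge2$, and let $\cU$ be a nonempty set of measurable controls $u:[0,T]\to[-1,1]^m$. We study
\begin{equation}\label{eq:system}
\dot x(t)=\sum_{i=1}^m u_i(t)g_i(x(t)),\qquad x(0)=x_0\in\sX\subset\Reals^n,\qquad y(t)=h(x(t)),
\end{equation}
with scalar output, and assume that solutions exist on $[0,T]$. A drift is included by requiring $u_1\equiv1$ in $\cU$. Write $\varphi_u(x_0):=y(T)$ and $\cF:=\{\varphi_u:u\in\cU\}$. Let $\sR$ be the set of all states visited by these trajectories. Given a norm on $\Complex^n$, let $\Omega_\rho$ be the open $\rho$-neighborhood of $\sR$ in $\Complex^n$.

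We call the system \emph{normalized analytic} if, for some norm on $\Complex^n$, the maps $g_1,\dots,g_m,h$ extend holomorphically to $\Omega_1$ and satisfy $\|g_i\|\le1$ and $|h|\le1$ there. The constants reflect a choice of units. If $|u_i|\le M$, and the extensions satisfy $\|g_i\|\le a$ and $|h|\le b$ on $\Omega_\rho$, then rescaling the norm, time and output shows that our results apply after the substitution
\begin{equation}\label{eq:units}
T\leftarrow MTa/\rho,\qquad \eps\leftarrow\eps/b.
\end{equation}
This covers every real-analytic system on $\Reals^n$ for which $\sR$ is bounded.

\subsection{Signatures}

For a word $w=i_1\cdots i_l$ over $\{1,\dots,m\}$, of length $|w|=l$, put
\[
S^w_{[t',t]}(u):=\int_{t'\le r_1\le\dots\le r_l\le t}u_{i_1}(r_1)\cdots u_{i_l}(r_l)\,dr,
\qquad |S^w_{[t',t]}|\le\frac{(t-t')^l}{l!},
\]
and $S^\emptyset:=1$. The \emph{signature} is the formal series $S=\sum_wS^we_w$, where $e_w=e_{i_1}\cdots e_{i_l}$ is a tensor product of basis vectors of $\Reals^m$. It solves $\partial_tS=S\sum_iu_ie_i$. Concatenating paths multiplies their signatures, and retracing a path inverts its signature \citep{chen1957}. The \emph{shuffle identity} \citep{ree1958} expresses $S^wS^{w'}$ as a sum of $\binom{|w|+|w'|}{|w|}$ coordinates of the same signature, all indexed by words of length $|w|+|w'|$.

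Let $L_gf:=(Df)g$ and $L_w:=L_{g_{i_1}}\circ\dots\circ L_{g_{i_l}}$. Applying the fundamental theorem of calculus $l$ times gives the Chen--Fliess expansion of the state with remainder (see, e.g., \citealp{beauchard2023}):
\begin{equation}\label{eq:cf}
\Big\|x(t)-\sum_{|w|<l}S^w_{[t',t]}\,(L_w\id)(x(t'))\Big\|
\le\frac{(m(t-t'))^l}{l!}\max_{|w|=l}\sup_{\sR}\|L_w\id\|.
\end{equation}

\subsection{Single-layer and bilinear models}

The \emph{width} $W(\cF,\eps)$ is the least number of functions on $\sX$ whose linear span contains a uniform $\eps$-approximation of every $\varphi_u\in\cF$. The features are arbitrary, and so is the dependence of the weights on $u$. Let $W_m(T,\eps)$ be the supremum of $W(\cF,\eps)$ over all normalized analytic systems with $m$ controls and horizon $T$, in all state dimensions.

A \emph{bilinear model} of dimension $W$ is a system
\begin{equation}\label{eq:bilinear}
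\dot\zeta(t)=\Big(A_0+\sum_{i=1}^mu_i(t)A_i\Big)\zeta(t),\qquad \zeta(0)=\Psi(x_0)\in\Reals^W,
\end{equation}
with output $c^\Tr\zeta(t)$. By linearity, $c^\Tr\zeta(T)=\langle b(u),\Psi(x_0)\rangle$ for a bounded map $b:\cU\to\Reals^W$ determined by $c$ and the $A_i$. A bilinear model is therefore a single-layer net of width $W$ with features $\Psi$.

\section{Main result}\label{sec:main}

Logarithms are natural. Throughout, $\beta:=\log(1/\eps)$ and $\beta\ge2$.

\begin{theorem}\label{thm:upper}
There is a constant $C=C(m)$ with the following property. For every $T>0$, $\eps\le e^{-2}$ and $\lambda\ge e$, there exist matrices $A_0,\dots,A_m\in\Reals^{W\times W}$ and $c\in\Reals^W$, depending only on $(m,T,\eps,\lambda)$, with
\begin{equation}\label{eq:main}
\log W\le\frac{\log m}{\log\lambda}\,\beta+\lambda\,e^{C\sqrt{T+\log\lambda}}\log\beta,
\end{equation}
such that every normalized analytic system has a continuous feature map $\Psi:\sX\to\Reals^W$ for which
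\[
|y(t)-c^\Tr\zeta(t)|\le\eps\qquad\text{for all }x_0\in\sX,\ u\in\cU,\ t\in[0,T].
\]
\end{theorem}

The next theorem shows that this is sharp in both accuracy and horizon, and that analyticity cannot be replaced by any finite degree of smoothness.

\begin{theorem}\label{thm:sharp}
Fix $m\ge2$.
\begin{enumerate}[(a)]
\item For each $T>0$, as $\eps\to0$,
\[
\log W_m(T,\eps)=(\log m+o(1))\,\frac{\log(1/\eps)}{\log\log(1/\eps)}.
\]
\item For each $\eps\le1/8$, we have $\log\log W_m(T,\eps)=\Theta(\sqrt T)$ as $T\to\infty$.
\item For each $T>0$ and integer $r\ge1$ there is $c_0>0$ such that the following holds for all small $\eps$. Some system with normalized linear vector fields, and an output function whose derivatives of orders $0,\dots,r$ are bounded by $1$, has $\log W(\cF,\eps)\ge e^{c_0\sqrt\beta}$.
\end{enumerate}
Statements (a) and (b) also hold for the worst-case dimension of an $\eps$-accurate bilinear model.
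\end{theorem}

For the upper bound in (a), take $\lambda=\beta e^{-(C+1)\sqrt{T+\log\beta}}$ in \eqref{eq:main}. Then $\log\lambda\sim\log\beta$, and the second term is $o(\beta/\log\beta)$. For the upper bound in (b), take $\lambda=e$. The lower bounds are proved in Section~\ref{sec:lower}.

Theorem~\ref{thm:upper} yields an exact substitute for the Chen--Fliess series on every horizon. It also yields a superposition principle: the responses to $\eps^{-o(1)}$ fixed test controls determine all other responses linearly.

\begin{corollary}\label{cor:exact}
Fix $m$, $T$ and $\cU$. The objects $a_j$, $\gamma_j$, $u^j$ and $\alpha_j$ below do not depend on the system.
\begin{enumerate}[(a)]
\item There are weights $a_j:\cU\to[-1,1]$ and numbers $\gamma_j$, decaying faster than every power of $j$, such that every normalized analytic system has features $\psi_j$ with
\[
\varphi_u(x)=\sum_{j\ge1}a_j(u)\psi_j(x),\qquad \sup_{\sX}|\psi_j|\le\gamma_j.
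\]
\item With $\eps$ and $W$ as in Theorem~\ref{thm:upper}, there are at most $W$ controls $u^j\in\cU$ and coefficients $\alpha_j:\cU\to[-2,2]$ such that, for every normalized analytic system and $u\in\cU$,
\[
\sup_{\sX}\Big|\varphi_u-\sum_j\alpha_j(u)\varphi_{u^j}\Big|\le(2W+1)\eps.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) For $q\ge2$ let $\varphi^{(q)}_u$ be the terminal output of the model with accuracy $e^{-q}$ and dimension $e^{o(q)}$. Put $\varphi^{(1)}_u=0$. The function $u\mapsto\varphi^{(q)}_u(x)-\varphi^{(q-1)}_u(x)$ has supremum norm at most $9e^{-q}$. It lies in a space of bounded functions on $\cU$, of dimension $e^{o(q)}$, that depends neither on $x$ nor on the system. By Auerbach's lemma, this space has a basis of unit vectors whose coordinate functionals have norm one. List these bases in order of $q$ to obtain the $a_j$, and let $\psi_j(x)$ be the coordinates. An index $j$ in the $q$th block satisfies $j\le e^{o(q)}$, and we set $\gamma_j=9e^{-q}$.

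(b) Choose vectors $b(u^j)$ that form a basis of the span of $b(\cU)$ and whose determinant has at least half the supremal absolute value. Cramer's rule gives $b(u)=\sum_j\alpha_j(u)b(u^j)$ with $|\alpha_j|\le2$. Now pair with $\Psi(x)$.
\end{proof}

With (a) in hand, the computation of \citet{hanson2024} bounds the Rademacher complexity of $\cF$ on $N$ samples by $N^{-1/2}\sum_j\gamma_j$, for every horizon and dimension.

\medskip
The proof of Theorem~\ref{thm:upper} uses two lemmas. Given a control $u$ and times $0=t_0\le\dots\le t_K\le T$, define the \emph{sliced signature} $z=(z_{j,w})$, for $1\le j\le K$ and $w\ne\emptyset$, by
\begin{equation}\label{eq:sliced}
z_{j,w}:=6^{|w|}|w|!\;S^w_{[t_{j-1},t_j]}(u),\qquad |z_{j,w}|\le\big(6(t_j-t_{j-1})\big)^{|w|}.
\end{equation}
For arrays we write $|z|:=\sum|z_{j,w}|$. Fix $K$ and $\tau\le1/(12m)$. Let $\sZ\subset\ell^1$ be the set of sliced signatures with $u\in\cU$ and all $t_j-t_{j-1}\le\tau$. Set
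\[
G_w:=\frac{L_w\id}{6^{|w|}|w|!},\qquad \delta:=\tfrac12e^{-48mT}.
\]

\begin{lemma}\label{lem:slices}
For each $x\in\sX$, the recursion
\begin{equation}\label{eq:recursion}
\xi_0=x,\qquad \xi_j=\xi_{j-1}+\sum_{w\ne\emptyset}z_{j,w}G_w(\xi_{j-1}),\qquad F_x(z):=h(\xi_K)
\end{equation}
defines a holomorphic function $F_x$, bounded by $1$, on the open $\delta$-neighborhood of $\sZ$ in complex $\ell^1$. For $z\in\sZ$, the value $F_x(z)$ is the output $y(t_K)$ of the corresponding trajectory from $x$.
\end{lemma}

\begin{proof}
Suppose $f$ is holomorphic and bounded on $\Omega_\rho$, with $\rho\le1$. Cauchy's estimate for $\theta\mapsto f(\xi+\theta g_i(\xi))$ on the disc $|\theta|\le1/(2l)$ gives $\|L_{g_i}f\|\le2l\sup\|f\|$ on $\Omega_{\rho-1/(2l)}$. For $|w|=l$, apply this $l-1$ times, starting from $g_{i_l}$. We get $\|L_w\id\|\le(2l)^{l-1}\le6^ll!$ on $\Omega_{1/2}$. Thus $\|G_w\|\le1$ there, and each step of \eqref{eq:recursion} is holomorphic on $\Omega_{1/2}\times\ell^1$.

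Let $z\in\sZ$ and $\Delta_j:=t_j-t_{j-1}$. On each slice the remainder in \eqref{eq:cf} is at most $(6m\tau)^l\to0$. Hence $\xi_j=x(t_j)$ and $F_x(z)=y(t_K)$.

The map $H_j:=\sum_wz_{j,w}G_w$ is bounded on $\Omega_{1/2}$ by $\sum_{l\ge1}(6m\Delta_j)^l\le12m\Delta_j$. On the ball of radius $1/2$ around $\xi_{j-1}\in\sR$, the Schwarz lemma therefore gives
\[
\|H_j(\xi)-H_j(\xi_{j-1})\|\le48m\Delta_j\|\xi-\xi_{j-1}\|.
\]
Now let $|\tilde z-z|<\delta$, and let $\tilde\xi_j$ be the iterates for $\tilde z$. As long as $\|\tilde\xi_{j-1}-\xi_{j-1}\|<1/2$,
\[
\|\tilde\xi_j-\xi_j\|\le(1+48m\Delta_j)\|\tilde\xi_{j-1}-\xi_{j-1}\|+\sum_w|\tilde z_{j,w}-z_{j,w}|.
\]
By induction, $\|\tilde\xi_j-\xi_j\|\le e^{48mT}|\tilde z-z|<1/2$ for every $j$. All iterates thus stay in $\Omega_{1/2}$, which proves the lemma.
\end{proof}

We now choose the parameters. Let $s:=\sqrt{T+\log\lambda}\ge1$ and
\begin{equation}\label{eq:parameters}
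\tau:=\frac{e^{-s}}{6m\lambda},\qquad
K:=\Big\lceil\frac{2T}{\tau}\Big\rceil,\qquad
k_0:=\Big\lceil\frac{\log(8K/\delta)}{s}\Big\rceil,\qquad
k:=\Big\lceil\frac{\log(4/\eps)}{\log\lambda}\Big\rceil.
\end{equation}
Call a variable $z_{j,w}$ \emph{low} if $|w|\le k_0$ and \emph{high} otherwise, and write $z=(z^\lo,z^\hi)$. The number of low variables is $D:=K(m+\dots+m^{k_0})$. In the rest of this section, implied constants depend only on $m$. Since $T\le s^2$ and $\log\lambda\le s^2$, we have $K\le\lambda e^{O(s)}$ and $\log(8K/\delta)=O(s^2)$. Consequently
\begin{equation}\label{eq:sizes}
k_0=O(s),\qquad K\le D\le\lambda e^{O(s)},\qquad k\le\frac{\beta}{\log\lambda}+3.
\end{equation}
Call a quantity \emph{moderate} if it depends only on $(m,T,\eps,\lambda)$ and is at most $(\beta e^{s^2})^{O(1)}$. The numbers $K$, $D$, $k$, $k_0$, $\lambda$ and $1/\delta$ are moderate.

\begin{lemma}\label{lem:polynomial}
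There are an integer $d$ and a number $H\ge1$, with $d$ and $\log H$ moderate, such that each $x\in\sX$ has a real polynomial $P_x$ with the following properties.
\begin{enumerate}[(i)]
\item Each monomial of $P_x$ has degree at most $d$ in the low variables. The word lengths of its high variables, counted with multiplicity, sum to at most $k$.
\item $|P_x-F_x|\le\eps/2$ on $\sZ$.
\item $|P_x(z)|\le H$ for every sliced signature $z$, whatever the lengths of its slices.
\end{enumerate}
The coefficients of $P_x$ are continuous in $x$.
\end{lemma}

\begin{proof}
For $\theta\in\Complex$, let $\theta\star z^\hi$ be the array with entries $\theta^{|w|}z_{j,w}$. If $z\in\sZ$ and $|\theta|\le\lambda$, then
\begin{equation}\label{eq:tail}
|\theta\star z^\hi|\le K\sum_{l>k_0}(6m\tau\lambda)^l\le Ke^{-sk_0}\le\delta/8.
\end{equation}

\emph{Local polynomials.} Put $\eta:=\delta/(8\lambda)$. Call $a\in[-1,1]^D$ a \emph{center} if $|a-z^\lo|\le\eta$ for some $z\in\sZ$. By \eqref{eq:tail}, the point $(a,0)$ is then within $\delta/4$ of $\sZ$. Give each coordinate of $z^\lo-a$ weight $1$, and each high variable $z_{j,w}$ weight $|w|$. Let $Q_a$ consist of the terms of weight at most $k$ in the Taylor series of $F_x$ at $(a,0)$. It involves finitely many variables. For a sliced signature $z$, the value $Q_a(z)$ is the sum of the Taylor coefficients of orders $0,\dots,k$ at $\theta=0$ of
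\[
f(\theta):=F_x\big(a+\theta(z^\lo-a),\ \theta\star z^\hi\big).
\]

Suppose first that $z\in\sZ$ and $|a-z^\lo|\le\eta$. For $|\theta|<\lambda$, the argument of $F_x$ is within $2\lambda\eta+\delta/4=\delta/2$ of $z$. So $f$ is holomorphic and bounded by $1$ on this disc, and $f(1)=F_x(z)$. Cauchy's estimate gives
\begin{equation}\label{eq:local}
|Q_a(z)-F_x(z)|\le\sum_{l>k}\lambda^{-l}\le\lambda^{-k}\le\eps/4.
\end{equation}

Now let $z$ be any sliced signature and $a$ any center. Put $B:=6m(T+1)$ and $r:=\delta/(8DB^{k_0})$. By \eqref{eq:sliced}, for $|\theta|\le r$,
\[
|\theta(z^\lo-a)|\le2rDB^{k_0}=\delta/4,\qquad
|\theta\star z^\hi|\le K\sum_{l\ge1}(Br)^l\le2KBr\le\delta/4.
\]
So $f$ is holomorphic and bounded by $1$ for $|\theta|<r$, and
\begin{equation}\label{eq:crude}
|Q_a(z)|\le2r^{-k}=:H_0.
\end{equation}
Here $\log H_0$ is moderate.

\emph{Gluing.} We use Bernstein polynomials as a partition of unity. Let
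\[
q:=\big\lceil2D^2\eta^{-2}\log\big(8D(H_0+1)/\eps\big)\big\rceil,
\]
which is moderate. Given $v\in[-1,1]^D$, draw $a$ with independent coordinates, where $a_i$ is the average of $q$ independent signs of mean $v_i$. The probability $p_a(v)$ of the outcome $a$ is a polynomial in $v$ of degree at most $qD$. Set $Q_a:=0$ if $a$ is not a center. Define $P_x$ by taking real parts of the coefficients of
\[
\sum_ap_a(z^\lo)\,Q_a(z).
\]
Then (i) holds with $d:=qD+k$. The coefficients are continuous in $x$, because the set of centers does not depend on $x$ and \eqref{eq:recursion} is jointly holomorphic in $(x,z)$.

If $z\in\sZ$, then $z^\lo\in[-1,1]^D$. By Hoeffding's inequality, the event $|a-z^\lo|>\eta$ has probability at most $2De^{-q\eta^2/(2D^2)}\le\eps/(4(H_0+1))$. On this event use \eqref{eq:crude}. Outside it $a$ is a center and \eqref{eq:local} applies. Since $F_x(z)$ is real, this proves (ii).

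Finally, for every real $v$ the binomial theorem gives $\sum_a|p_a(v)|=\prod_i\max(1,|v_i|)^q$. Hence (iii) holds with $H:=H_0B^{k_0qD}$.
\end{proof}

It remains to evaluate $P_x$ with a bilinear system. A time-invariant system cannot switch slices at prescribed instants. However, Lemma~\ref{lem:polynomial} holds for all sufficiently fine slicings at once. We may therefore switch at the times of a random clock and take expectations.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{State space.} Introduce indeterminates $\sigma_{j,w}$ for $1\le j\le K$ and $w\neq\emptyset$. Put $\sigma_{j,\emptyset}:=1$ and $\sigma_j:=\sum_w\sigma_{j,w}e_w$. Let $V$ be the real span of the polynomials
\[
p(\sigma^\lo)\,\sigma_{1,w_1}\cdots\sigma_{K,w_K},\qquad \deg p\le d,\quad |w_1|+\dots+|w_K|\le k.
\]
Then
\begin{equation}\label{eq:dimV}
\dim V\le(d+1)^D(k+1)^Km^k.
\end{equation}
In each monomial of $P_x$, apply the shuffle identity to the high variables belonging to each slice. This produces $\tilde P_x\in V$, depending linearly on $P_x$, such that
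\[
\tilde P_x\big(S_{[t_0,t_1]},\dots,S_{[t_{K-1},t_K]}\big)=P_x(z)
\]
for every sliced signature $z$.

Let $\partial_{j,i}$ be the derivation that sends $\sigma_{j,iw}$ to $\sigma_{j,w}$ for every $w$ and annihilates all other indeterminates. It only shortens words, so it preserves $V$. The solution of $\dot\Pi=\sum_iu_i\partial_{j,i}\Pi$ on $[t',t]$ is
\begin{equation}\label{eq:translate}
\Pi_t(\sigma_1,\dots,\sigma_K)=\Pi_{t'}(\sigma_1,\dots,S_{[t',t]}\sigma_j,\dots,\sigma_K).
\end{equation}
Indeed, applying either $\partial_t$ or $\sum_iu_i\partial_{j,i}$ to the right side differentiates $\Pi_{t'}$ in its $j$th argument in the direction $S_{[t',t]}(\sum_iu_ie_i)\sigma_j$.

\emph{The clock.} We use Erlang's method of stages. Let
\[
R:=\big\lceil25\log\big(4K(H+1)/\eps\big)\big\rceil,\qquad \kappa:=\frac{4R}{3\tau}.
\]
The integer $R$ is moderate. Let $J(t)$ be a Poisson process of rate $\kappa$, stopped when it reaches $KR$. Assign the state $r$ to the phase $j(r):=\lfloor r/R\rfloor+1$, and put $\partial_{K+1,i}:=0$. Each of the first $K$ phases lasts a Gamma-distributed time with shape $R$ and mean $3\tau/4$. The Chernoff bound for a deviation by a factor $v$ from the mean is $e^{-R(v-1-\log v)}$. Taking $v=2/3$ and $v=4/3$, we see that all $K$ durations lie in $[\tau/2,\tau]$ outside an event of probability at most $2Ke^{-R/25}$.

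Let $\Pi_t\in V$ solve the random equation $\dot\Pi=\sum_iu_i\partial_{j(J(t)),i}\Pi$ with $\Pi_0=\tilde P_{x_0}$. Put $\zeta_r(t):=\Ex[\Pi_t\mathbf 1_{\{J(t)=r\}}]$ for $0\le r\le KR$, and $\zeta_{-1}:=0$. Conditioning on the time of the last jump gives the variation-of-constants form of
\begin{equation}\label{eq:realization}
\dot\zeta_r=\kappa\zeta_{r-1}-\kappa\mathbf 1_{\{r<KR\}}\zeta_r+\sum_{i=1}^mu_i\,\partial_{j(r),i}\zeta_r.
\end{equation}
This is a deterministic, time-invariant bilinear system on $V^{KR+1}$. Its initial state is $\Psi(x_0):=(\tilde P_{x_0},0,\dots,0)$. As output, take the value of the polynomial $\sum_r\zeta_r$ at $\sigma_1=\dots=\sigma_K=1$. Only $\Psi$ depends on the original system.

\emph{Error and dimension.} Fix $t\le T$. Let $t_j$ be the smaller of $t$ and the end of phase $j$, and let $z$ be the resulting random sliced signature. By \eqref{eq:translate}, the output of \eqref{eq:realization} at time $t$ equals $\Ex P_x(z)$. When all $K$ durations lie in $[\tau/2,\tau]$, we have $z\in\sZ$, and $t_K=t$ because $K\tau/2\ge T$. The two lemmas now give
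\[
|\Ex P_x(z)-y(t)|\le\eps/2+2Ke^{-R/25}(H+1)\le\eps,
\]
where $x=x_0$. The dimension is $W=(KR+1)\dim V$. Since $d$, $k$ and $KR$ are moderate, \eqref{eq:dimV} gives
\[
\log W\le k\log m+O\big(D(s^2+\log\beta)\big).
\]
Together with \eqref{eq:sizes}, this is \eqref{eq:main}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section $\cU$ contains all measurable controls with values in $[-1,1]^m$, and states carry the maximum norm. Our examples use the \emph{shift register} of depth $k$. Its state is $p=(p_w)_{|w|\le k}$, and
\begin{equation}\label{eq:shift}
\dot p_w=\alpha\sum_iu_ip_{iw}\quad(|w|<k),\qquad \dot p_w=0\quad(|w|=k),\qquad \alpha:=\frac1{4+mT}.
\end{equation}
The solution is
\begin{equation}\label{eq:shiftsol}
p_w(t)=\sum_{|w'|\le k-|w|}\alpha^{|w'|}S^{w'}_{[0,t]}\,p_{w'w}(0).
\end{equation}
If $\|p(0)\|\le1$, then $\|p(t)\|\le e^{\alpha mT}\le e$. Thus $\|p\|<4$ on $\Omega_1$, and the system with output $p_\emptyset/4$ is normalized analytic.

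\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sharp}(a)]
Let $\sX$ consist of the coordinate vectors indexed by words $w'$ of length $k$. At such a vector, $\varphi_u$ equals $\alpha^kS^{w'}_{[0,T]}/4$. Given $w=i_1\cdots i_k$ and signs $\epsilon_1,\dots,\epsilon_k$, let $u$ equal $\epsilon_je_{i_j}$ on the $j$th of $k$ equal slices. Then $S^{w'}$ is a homogeneous polynomial of degree $k$ in the signs. Averaging over uniform signs extracts its multilinear term:
\[
\Ex\big[\epsilon_1\cdots\epsilon_kS^{w'}\big]=(T/k)^k\,\mathbf 1_{\{w'=w\}}.
\]
Put $\gamma:=(\alpha T/k)^k/4$. A linear space that approximates $\cF$ within $\eps$ also approximates these signed averages within $\eps$. The averages are $\gamma$ times the indicators of the points of $\sX$. If $m^k\eps<\gamma$, their approximants form a strictly diagonally dominant matrix, so the space has dimension at least $m^k$. The largest $k$ with $m^k\eps<\gamma$ satisfies $k\sim\beta/\log\beta$.
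\end{proof}

The remaining bounds rest on the fact that a control can write $\nu$ bits into its signature with amplitude $e^{-O(\log^2\nu)}$.

\begin{lemma}\label{lem:write}
Let $q\ge2$, $\nu:=2^q$, $k:=4(q+1)$ and $\omega:=2^{-k^2}$. There are distinct words $w_1,\dots,w_\nu\in\{1,2\}^k$, each containing the letter $2$, with the following property. For every $b\in\{0,1\}^\nu$, some control $u^b:[0,1]\to\{0,\pm e_1,\pm e_2\}$ satisfies
\[
S^w(u^b)=0\quad(0<|w|<k),\qquad S^{w_a}(u^b)=\omega b_a\quad(1\le a\le\nu).
\]
\end{lemma}

\begin{proof}
We use the classical commutator construction, with steps $\pm2^{-k}e_i$. Suppose two paths have signatures $1+X+\cdots$ and $1+Y+\cdots$, where $X,Y$ are homogeneous and dots denote higher degrees. Their group commutator has signature $1+[X,Y]+\cdots$, and has twice as many steps as the two paths together. Up to the scale factor $2^{-4k}$, each of
\[
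B_1=[e_1,[e_1,[e_1,e_2]]],\qquad B_2=[e_1,[[e_1,e_2],e_2]],\qquad B_3=[[[e_1,e_2],e_2],e_2]
\]
is therefore the leading term of a path with $22$ steps. Let $v_1=1112$, $v_2=1122$ and $v_3=1222$. The coefficient of the word $v_i$ in $B_j$ is $\mathbf 1_{\{i=j\}}$.

Index the bits by $a\in\{1,2\}^q$, and put
\[
C_a:=[B_{a_1},[B_{a_2},\dots,[B_{a_q},B_3]\dots]],\qquad w_a:=v_{a_1}\cdots v_{a_q}v_3.
\]
In the expansion of $C_a$, the only product ending in $B_3$ is $B_{a_1}\cdots B_{a_q}B_3$. So the coefficient of $w_{a'}$ in $C_a$ is $\mathbf 1_{\{a'=a\}}$. Iterated commutators give a path with $66\nu-44$ steps and signature $1+\omega C_a+\cdots$. Concatenating these paths over all $a$ with $b_a=1$ gives the signature $1+\omega\sum_ab_aC_a+\cdots$. At unit speed this takes time at most $66\nu^22^{-k}\le1$. Use the zero control for the remaining time.
\end{proof}

We also use two standard facts about approximate rank (see, e.g., \citealp{klivans2010}, for this method). First, the Hadamard matrix $\big((-1)^{\langle\xi,b\rangle}\big)_{\xi,b\in\{0,1\}^\nu}$ has all singular values equal to $2^{\nu/2}$. By the Eckart--Young theorem, every matrix within $1/2$ of it entrywise has rank at least $\frac342^\nu$. Second, applying a polynomial of degree $d$ entrywise to a matrix of rank $r$ gives rank at most $(r+1)^d$.

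\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sharp}(b)]
Let $T$ be large, and take the largest $q$ with $\omega\ge e^{-T/4}$. Then $k$ and $\log\nu$ are both $\Theta(\sqrt T)$. The number $\gamma:=\alpha^k\omega$ satisfies $e^{-T/3}\le\gamma\le1/\nu$. Append two states to the shift register of depth $k$:
\[
\dot x_1=u_1,\qquad \dot x_2=u_1\frac{\sin(x_2+p_\emptyset)}{1+e^{T/2-x_1}},\qquad y=\frac12\sin\frac{x_2+p_\emptyset}{2}.
\]
On $\Omega_1$ all coordinates have imaginary part less than $1$ in absolute value. There the denominator has real part at least $1$, the vector fields are bounded by $\cosh2<4$, and the output is bounded by $1$. Slowing time by a factor of $4$ thus gives a normalized analytic system with horizon $4T$ and the same class $\cF$.

For $\xi\in\{0,1\}^\nu$ and $1\le j\le\nu$, consider the initial state with
\[
p_{w_a}(0)=\xi_a,\qquad p_\emptyset(0)=-\gamma(j-\tfrac12),
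\]
and all other coordinates zero. Apply $u^b$ on $[0,1]$ and the constant control $e_1$ afterwards. By \eqref{eq:shiftsol},
\[
p_\emptyset(1)=\gamma\big(\langle\xi,b\rangle-j+\tfrac12\big),
\]
and the other $p_w$ have returned to their initial values. Also $x_1(1)=0$ and $|x_2(1)|\le e^{1-T/2}\le\gamma/4$. Hence $\chi:=x_2+p_\emptyset$ satisfies $\gamma/4\le|\chi(1)|\le1$, and $\chi(1)>0$ exactly when $\langle\xi,b\rangle\ge j$.

On $[1,T]$ the coordinate $p_\emptyset$ is constant, since $p_w(1)=0$ for every nonempty word $w$ made of $1$s. The equation for $\chi$ is then separable, and
\[
\tan\frac{\chi(T)}2=\frac{1+e^{T/2-1}}{1+e^{-T/2}}\,\tan\frac{\chi(1)}2.
\]
The right side has modulus at least $\gamma e^{T/2-2}/8\to\infty$, and $\chi$ stays in $(-\pi,\pi)$. For large $T$, therefore, $y(T)+\frac12$ is within $1/8$ of $M_j(\xi,b):=\mathbf 1_{\{\langle\xi,b\rangle\ge j\}}$.

Let $W=W(\cF,1/8)$. Each matrix $M_j$ is within $1/4$ entrywise of a matrix of rank at most $W+1$. If a number is within $\theta\le1/4$ of $0$ or $1$, the polynomial $3t^2-2t^3$ moves it to within $\frac72\theta^2$ of the same value. After $i$ iterations the degree is $3^i$ and the error is at most $(7/8)^{2^i}$. So $M_j$ is within $1/(4\nu)$ of a matrix of rank $(W+2)^{O(\log^2\nu)}$. Since
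\[
(-1)^{\langle\xi,b\rangle}=1+2\sum_{j=1}^\nu(-1)^jM_j(\xi,b),
\]
we obtain $1+\nu(W+2)^{O(\log^2\nu)}\ge\frac342^\nu$. Thus $\log W$ is at least a constant times $\nu/\log^2\nu=e^{\Theta(\sqrt T)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(c)]
Start the shift register at $p_{w_a}(0)=\xi_a$, with all other coordinates zero, and apply $u^b(t/T)$. Then $p_\emptyset(T)=\gamma\langle\xi,b\rangle$, where now $\gamma:=(\alpha T)^k\omega\le1$. The output function $h:=(\gamma/\pi)^r\cos(\pi p_\emptyset/\gamma)$ has derivatives of orders $0,\dots,r$ bounded by $1$. Its terminal values form $(\gamma/\pi)^r$ times the Hadamard matrix. Hence $W(\cF,\eps)\ge\frac342^\nu$ whenever $\eps\le\frac12(\gamma/\pi)^r$. Since $\log(1/\gamma)=O(q^2)$, we may take $q$ proportional to $\sqrt\beta$.
\end{proof}

\section{Learning and training}\label{sec:learning}

Let $(X_1,Y_1),\dots,(X_N,Y_N)$ be independent samples from an arbitrary distribution $\mu$ on $\sX\times[-1,1]$, and let $L_\mu(\varphi):=\Ex_\mu(Y-\varphi(X))^2$. Suppose that $g_1,\dots,g_m,h$ are given by a circuit of size $\Gamma\ge n$ built from constants, sums, products and $\tanh$. We count real arithmetic operations, comparisons and evaluations of $\tanh$.

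\begin{theorem}\label{thm:learning}
Fix $m$, $T$, $\cU$ and $\varrho>0$. There is an algorithm that, for every such normalized analytic system and every $\mu$, uses $O(\Gamma N^{1+\varrho})$ operations and returns a predictor $\hat\varphi$ with
\[
\Ex L_\mu(\hat\varphi)-\inf_{\varphi\in\cF}L_\mu(\varphi)\le O(N^{-1+\varrho}).
\]
The implied constants depend only on $m$, $T$ and $\varrho$.
\end{theorem}

\begin{proof}
We use Theorem~1 of \citet{mourtada2021}: if $|Y|\le1$, then least squares on any $W$ features, with predictions clipped to $[-1,1]$, has expected risk at most $8W/(N+1)$ above that of the best linear predictor.

Assume $N\ge8$, put $\eps=1/N$, and let $\lambda$ be a large constant. In \eqref{eq:parameters} only $k\le\log N/\log\lambda+3$ depends on $N$. Choose a maximal $\eta$-separated subset of $\{z^\lo:z\in\sZ\}$. This is a bounded number of centers, independent of the system, the data and $N$, and we build them into the algorithm. The features of $x$ are the real parts of the coefficients of the polynomials $Q_a$ at these centers. By \eqref{eq:local}, applied to $K$ equal slices of $[0,T]$, every $\varphi_u$ is within $\eps$ of their span. This approximation changes the risk by at most $5\eps$.

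The generating function that counts monomials by weight, evaluated at $1/(2m)$, is
\[
\Big(1-\frac1{2m}\Big)^{-D}\prod_{l>k_0}\big(1-(2m)^{-l}\big)^{-Km^l}<\infty.
\]
There are therefore $W=O((2m)^k)$ features.

To compute them, run \eqref{eq:recursion} in the algebra of polynomials in $(z^\lo-a,z^\hi)$ modulo terms of weight above $k$. Only words of length $l\le\max(k,k_0)$ contribute. For $w=i_1\cdots i_l$, adjoin variables $\theta_1,\dots,\theta_l$ with $\theta_r^2=0$, and set
\[
\xi^{(0)}=\xi,\qquad \xi^{(r)}=\xi^{(r-1)}+\theta_rg_{i_r}(\xi^{(r-1)}).
\]
The coefficient of $\theta_1\cdots\theta_l$ in $\xi^{(l)}$ is $(L_w\id)(\xi)$. These algebras have dimension $O((4m)^k)$. In them, $\tanh$ is evaluated by a terminating Taylor series around the real constant term, whose coefficients follow from $\tanh'=1-\tanh^2$. The features of one point thus cost $O(\Gamma C_1^k)$ operations, where $C_1$ depends only on $m$. Least squares costs $O(NW^2+W^3)$. For $\lambda$ large enough, $C_1^k$ and $W^3$ are both $O(N^\varrho)$.
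\end{proof}

The predictor $\hat\varphi$ need not belong to $\cF$. Minimizing the empirical risk over $\cF$ itself is much harder, even when the Chen--Fliess series converges. Consider the following \emph{training problem} in the Turing model. The input consists of rational matrices $B_1,B_2$ with absolute row sums at most $1/6$, rational samples in $[-1,1]^n\times[-1,1]$, and a rational accuracy $\eps$. The system is $\dot x=(u_1B_1+u_2B_2)x$, with output $x_1/4$, horizon $T=1$ and all controls allowed. It is normalized analytic. The task is to find the infimum of the empirical squared risk to within $\eps$.

The exponential time hypothesis (ETH) of \citet{impagliazzo2001} asserts that, for some $c>0$, 3-SAT on $\nu$ variables cannot be decided in time $O(2^{c\nu})$.

\begin{theorem}\label{thm:training}
There are constants $0<c_1<c_2$ such that the training problem is solvable in time $\exp(e^{c_2\sqrt\beta})$ times a polynomial in the input size. Under ETH, it is not solvable in time $\exp(e^{c_1\sqrt\beta})$ times any such polynomial. In particular, under ETH no algorithm is polynomial in the input size and $1/\eps$.
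\end{theorem}

\begin{proof}
\emph{Lower bound.} Take a 3-CNF formula with $\nu=2^q$ variables, padding if necessary, and $N\le8\nu^3$ distinct clauses. Use the notation of Lemma~\ref{lem:write}. To a positive literal in the variable $a$ attach the factor $\omega-S^{w_a}(u)$, and to a negative literal attach $S^{w_a}(u)$. By the shuffle identity, the product of the three factors of a clause equals $\sum_{|w|\le3k}c_wS^w(u)$, with $|c_w|\le8\cdot3^{3k}$.

Use the shift register of depth $3k$, for which $\alpha=1/6$. Put $\gamma:=(\alpha/3)^{3k}/8$. For each clause, create a sample with input $p_w(0)=\gamma\alpha^{-|w|}c_w\in[-1,1]$ and label $0$. By \eqref{eq:shiftsol}, the output on this sample is $\gamma/4$ times the product for that clause. The instance is constructed in time $\nu^{O(1)}$.

If $b$ satisfies the formula, then $u^b$ has risk zero. Suppose the formula is unsatisfiable, and let $u$ be any control. Set $b_a=1$ exactly when $S^{w_a}(u)\ge\omega/2$. Some clause is violated by $b$, and its three factors are all at least $\omega/2$. The risk is therefore at least $(\gamma\omega^3/32)^2/N=e^{-O(\log^2\nu)}$. Taking $\eps$ to be a third of this number decides satisfiability. For $c_1$ small enough we have $e^{c_1\sqrt\beta}\le\sqrt\nu$, so the stated running time would contradict ETH.

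\emph{Upper bound.} Apply Lemma~\ref{lem:slices} with $K=\lceil24e^{\sqrt\beta}\rceil$ equal slices. The entries of $z$ with $|w|>l$ have total norm at most $Ke^{-l\sqrt\beta}$. By the Schwarz lemma, $|F_x(z)-F_x(\tilde z)|\le2|z-\tilde z|/\delta$ on $\sZ$. So there are $l=O(\sqrt\beta)$ and $\eps'=e^{-O(\beta)}$ with the following property. If the signatures of two controls agree within $\eps'$ on every slice and every word of length at most $l$, their risks differ by at most $\eps/2$.

On one slice, the truncated signature has entries in $[-1,1]$ and solves $\dot S^{wi}=u_iS^w$. Build a list of controls in time steps of length $\Delta$. At each step, extend every listed control by every constant from a $\Delta$-grid of $[-1,1]^2$. Then keep one control for each occupied cube of side $\Delta^2$ in truncated signature space. For any control, one step changes $S^{wi}$ by $S^w\int u_i+O(\Delta^2)$. Thus the maximum-norm distance $d_j$ from its truncated signature to the list satisfies $d_{j+1}\le(1+\Delta)d_j+O(\Delta^2)$. For a suitable $\Delta$ of order $\eps'$, the final list is $\eps'$-dense. At every stage the list has at most $(3/\Delta^2)^{2^{l+1}}$ members.

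There are $\exp(e^{O(\sqrt\beta)})$ concatenations of $K$ listed controls. Evaluate the risk of each to within $\eps/2$ by Euler's method, and return the smallest value.
\end{proof}

\section{Examples}\label{sec:examples}

In each example the output is $c^\Tr x$, where $c$ has dual norm at most $1$, and $\sX$ lies in the ball of radius $r$.

\paragraph{Example~1} Let $g_i(x)=B_ix$ with $\|B_i\|\le a$, and let $|u_i|\le M$. The terms of the Chen--Fliess series with $|w|=l$ contribute at most $r(mMTa)^l/l!$. Truncating at $l\sim\beta/\log\beta$ gives accuracy $\eps$ with $m^{(1+o(1))\beta/\log\beta}$ features. The lower bound in Theorem~\ref{thm:sharp}(a) was proved with systems of this kind. To leading order in the exponent, a general analytic system therefore needs no more features than a bilinear one, although its Chen--Fliess series may diverge.

\paragraph{Example~2} Consider $m$ fixed residual blocks with trainable gains,
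\[
\dot x=\sum_{i=1}^mu_i(t)\,U_i\tanh(V_ix+v_i),\qquad |u_i|\le M.
\]
Use the maximum norm, and suppose that the operator norms satisfy $\|U_i\|\le a$ and $\|V_i\|\le1$. Since $|\tanh|\le1$ on the strip $|\mathrm{Im}\,\theta|\le\pi/4$, we may take $\rho=\pi/4$ and $b=r+mMTa+1$ in \eqref{eq:units}. Theorems~\ref{thm:upper} and~\ref{thm:learning} apply with effective horizon $4MTa/\pi$. The width and the excess risk bound depend neither on $n$ nor on the number of hidden units. The Hopfield nets of \citet{hanson2024} with $\tanh$ activation have this form with $m=n^2$. For them the restriction on the horizon disappears, but the bounds depend on $n$ through $m$.

\paragraph{Example~3} Consider a forced quadratic system in the Euclidean norm,
\[
\dot x=Ax+Q(x,x)+\sum_{i=2}^mu_i(t)f_i,\qquad x^\Tr Ax\le0,\quad x^\Tr Q(x,x)=0,
\]
with $|u_i|\le1$ and $\|f_i\|\le1$. Galerkin models of incompressible flow have this structure. Trajectories remain in the ball of radius $\rho:=r+mT$. On $\Omega_\rho$ we may take $b=2\rho$ and $a=1+2\|A\|\rho+4\|Q\|\rho^2$, where $\|Q\|$ is the norm of the complex bilinear extension. Theorem~\ref{thm:upper} gives a bilinear model of dimension $\eps^{-o(1)}$ on any fixed horizon, however strong the nonlinearity. For comparison, the Carleman truncation of order $k$ has dimension $\binom{n+k}{k}$.

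\section{Conclusion}\label{sec:conclusion}

The single-layer description of an analytic neural ODE survives the divergence of its Chen--Fliess series. On every horizon, the worst-case width has the same leading exponent as for bilinear systems, and one bilinear system attains it for all ODEs at once. The cost of depth is a width that is doubly exponential in the square root of the horizon. The representation also has a computational use: linear regression on its features is fast, while optimization over controls is superpolynomial under ETH.

These results concern few controls and large state spaces. Our constants grow quickly with $m$, and the construction is not proposed as a practical numerical method. The bilinear model reproduces outputs, and we do not claim that $\zeta(t)$ stays close to $\Psi(x(t))$. It also uses the drift $A_0$ as a clock, and we do not know whether driftless systems have driftless models of the same dimension. Finally, the horizon lower bound relies on exponential separation of trajectories. It would be useful to determine the optimal dimension for contracting systems on an infinite horizon.

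\end{document}
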